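\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Limits of Acceleration by Isotropic Channel Noise in Over-the-Air Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Over-the-air principal component analysis} (AirPCA) runs fixed-step gradient descent over a noisy channel and sets the noise level by power control. Its designers amplify the noise near saddle points and suppress it elsewhere. We determine how much acceleration power control can extract from the noise when the update rule is unchanged and no sub-channel is truncated, so that the noise is isotropic Gaussian.

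Assume a positive eigengap and a small step-size $\mu$, and let $h_1\le h_2$ be the two smallest nonzero Hessian eigenvalues at the optimum. No power schedule fixed in advance beats the noise-free contraction factor $1-\mu h_1$. With feedback, the infimum of the contraction factor is exactly $1-\mu h_2$. No policy does better, and a policy that knows the slowest direction approaches this value from nearby initial points, using growing power. In this sense noise removes exactly one eigengap.

We then consider computing one component in dimension $D$ to accuracy $\delta$, when $k$ other eigenvalues lie within $\Delta$ of the largest. For small enough $\Delta$, bounded runs from a poor initial point need at least order $\log(1/\delta)$, $\log^2(1/\delta)$ and $\delta^{2-k}$ rounds for $k=1$, $k=2$ and $k\ge3$, respectively. Suppose also that these $k$ eigenvalues are equal, the remaining ones are well separated, and the run starts in the span of the top $k+1$ eigenvectors. Then a rule that observes only received gradients and uses polynomial peak power meets these bounds up to $D/\mu$ and logarithmic factors. For $k\le2$ its latency is logarithmic in $1/\Delta$, whereas that of noise-free descent is at least linear in $1/\Delta$.
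\end{abstract}

\section{Introduction}

Over-the-air aggregation lets a server obtain the sum of many local gradients from one simultaneous transmission, at the price of additive channel noise. Zhang, Zhu, Wang, Lau and Huang \cite{AirPCA} applied it to \emph{principal component analysis} (PCA) through the unconstrained objective of Yang \cite{Yang}. In their system, AirPCA, the receive power sets the noise level in each round. Building on \cite{Ge}, they derived bounds in which noise speeds up the descent in saddle regions and slows it in non-stationary regions. They therefore lower the power near saddle points and raise it elsewhere, and they report a latency reduction of about one third in an experiment. This raises the question of how much the \emph{best} power control can gain.

Earlier work does not answer this question. Analyses of perturbed gradient descent \cite{Ge,Jin} use noise only to leave saddle points. Analyses of the noisy power method \cite{HP,AEM} give conditions under which noise does not spoil the noise-free rate. Query lower bounds \cite{SER} concern a server that may choose its iterates freely. State-dependent noise has been studied as a way to leave local minima: Gao, Xu and Zhou \cite{GXZ} treat the temperature as a control variable, and Engquist, Ren and Yang \cite{ERY} obtain algebraic rates of global convergence.

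The closest ideas come from control theory. It is classical that noise proportional to the state can stabilize a system \cite{Khas,ACW}. Ranade and Sahai \cite{RS} found the best logarithmic decay rate of a \emph{scalar} linear system driven through a random gain. The constant $c_\star$ below is their Shannon control capacity for a centered Gaussian gain. Altschuler and Parrilo \cite{AP} showed that random step-sizes improve the almost-sure rate of gradient descent on separable convex functions. We borrow the scalar mechanism from the former works and, as in \cite{AP}, apply a martingale law of large numbers to the logarithm of the error. The new feature of AirPCA is that one scalar control injects the same amount of noise into every direction of a nonlinear system. To our knowledge, the optimal rate under such control was not known.

Our contributions, all for isotropic noise and the unmodified AirPCA update, are as follows.

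\begin{itemize}
\item {\bf Optimal Contraction Factor:} For any number of components and a positive eigengap, we find the best asymptotic rate that power control can attain. For small step-sizes it is set by the second-smallest nonzero Hessian eigenvalue, whereas schedules fixed in advance are limited by the smallest. The ratio of these eigenvalues can be arbitrarily large. The converse covers all policies. The matching policy is local, knows the slowest direction, and uses growing power.

\item {\bf Latency Lower Bounds:} For one component and bounded iterates, we bound the latency of every policy in terms of the number $k$ of eigenvalues nearly tied with the largest. The cases $k=1$, $k=2$ and $k\ge3$ differ, as they do for the recurrence of Brownian motion \cite{MP}.

\item {\bf Distance-Adaptive Power Control:} For one component, $k$ equal near-ties and a separated remaining spectrum, we give a rule driven by two consecutive received gradient norms. Started in the span of the top $k+1$ eigenvectors and given polynomial peak power, it meets the lower bounds up to $D/\mu$ and logarithmic factors.
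\end{itemize}

Section \ref{sec:model} describes the system. Section \ref{sec:analysis} presents the optimal rate and the latency lower bounds. Section \ref{sec:control} presents the power-control rule, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

\section{Over-the-Air PCA System}\label{sec:model}

\subsection{PCA Objective}
Let $R$ be the $D\times D$ sample covariance matrix of the distributed data, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge0$ and orthonormal eigenvectors $u_1,\dots,u_D$. The mean reconstruction error of $W\in\mathbb R^{D\times d}$ is
\[
F(W)=\operatorname{tr}R-2\operatorname{tr}(W^TRW)+\operatorname{tr}(W^TRW\,W^TW).
\]
Its gradient is $\nabla F(W)=2(-2R+RWW^T+WW^TR)W$. If $\lambda_d>\lambda_{d+1}$, the optimal set is
\[
\mathcal M=\{[u_1,\dots,u_d]\,Q:\ Q^TQ=I_d\}.
\]
We write $\Phi(W)=W-\mu\nabla F(W)$ for a noise-free step. Norms are Euclidean or Frobenius, logarithms are natural, and coordinates are taken in the eigenbasis of $R$.

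\subsection{Aggregation and Power Control}
We use the model of \cite{AirPCA} with all $K$ devices active on every sub-channel. The local gradients then average exactly to $\nabla F$, and the received gradient $\widehat g_n$ differs from $\nabla F(W_n)$ only by channel noise. The update is
\begin{equation}\label{eq:update}
W_{n+1}=W_n-\mu\widehat g_n=\Phi(W_n)+s_nZ_n,\qquad s_n=\frac{\mu\nu\sigma}{K\sqrt{2P^{\rm rx}_n}}.
\end{equation}
Here $Z_n$ has independent $\mathcal N(0,1)$ entries, $\sigma^2$ is the channel-noise variance, $\nu$ is a fixed normalization constant, and $P_n^{\rm rx}$ is the receive power. Choosing the power is the same as choosing $s_n$.

\begin{defn}[Policies]
Let $\mathcal F_n$ contain the history up to $W_n$ and any private randomness, with $Z_n$ independent of $\mathcal F_n$. A \emph{policy} is a sequence of $\mathcal F_n$-measurable levels $s_n\in(0,\infty)$. It is \emph{open-loop} if the $s_n$ are deterministic.
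\end{defn}

A policy may depend on $R$ and has no power budget. Our lower bounds therefore hold under every method of region detection and every power constraint. For each construction we state the power it uses.

\section{Convergence Limits for AirPCA}\label{sec:analysis}

\subsection{Definitions and Assumptions}

\begin{assumption}\label{as:1}
$D\ge d+2$, $\lambda_d>\lambda_{d+1}$, and $0<\mu<1/(8\lambda_1)$.
\end{assumption}

Appendix B shows that the two smallest nonzero eigenvalues of the Hessian on $\mathcal M$, counted with multiplicity, are
\[
h_1=2(\lambda_d-\lambda_{d+1}),\qquad h_2=2\min\{\lambda_d-\lambda_{d+2},\ \lambda_{d-1}-\lambda_{d+1}\},
\]
where $\lambda_0=\infty$. Put $a_i=1-\mu h_i$. For a scalar $Z\sim\mathcal N(0,1)$, define
\[
c_\star=\sup_{t>0}\big(-\E\log|1+tZ|\big),\qquad \rho^\star=\max\{a_2,\ e^{-c_\star}a_1\}.
\]
Lemma \ref{lem:log} shows that $0<c_\star<\infty$. Numerically, $c_\star\approx0.245$. In particular,
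\[
\rho^\star=1-\mu h_2\qquad\text{whenever}\quad 2\mu\lambda_1\le1-e^{-c_\star}\approx0.22 .
\]

\begin{defn}[Contraction Factor]
The contraction factor of a run is $\rho=\limsup_{n\to\infty}\dist(W_n,\mathcal M)^{1/n}$.
\end{defn}

\subsection{The Optimal Contraction Factor}

\begin{theo}[Limit of Acceleration]\label{th:conv}
Under Assumption \ref{as:1}, the following hold almost surely from every initial point.
\begin{enumerate}
\item[(a)] Every policy has $\rho\ge\rho^\star$.
\item[(b)] Every open-loop policy has $\rho\ge1-\mu h_1$.
\end{enumerate}
\end{theo}
\begin{proof}See Appendix B.\end{proof}

\begin{theo}[Approaching the Limit]\label{th:ach}
Under Assumption \ref{as:1}, let $b\in(\rho^\star,1)$ and $\varepsilon\in(0,1)$. There are $t,r>0$ such that the policy
\begin{equation}\label{eq:policy}
s_n=t\,\big|u_{d+1}^TW_nW_n^Tu_d\big|+rb^n
\end{equation}
has $\Pr(\rho\le b)\ge1-\varepsilon$ whenever $\dist(W_0,\mathcal M)\le r$. Its power satisfies $P^{\rm rx}_n=O(b^{-2n})$.
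\end{theo}
\begin{proof}See Appendix C.\end{proof}

For $d=1$ and a small step-size, the theorems say that feedback replaces the gap $\lambda_1-\lambda_2$ by $\lambda_1-\lambda_3$ and can do no more. On the line, a Gaussian perturbation proportional to $|x|$ can lower $\E\log|x|$. Policy \eqref{eq:policy} uses this effect to contract the slowest coordinate, and the noise that it injects into the other coordinates shrinks along with that coordinate. In the plane, $\log\|x\|$ is subharmonic, so no isotropic perturbation lowers its mean. Hence two slow coordinates cannot be contracted in this way.

The gain arises next to the optimum, where the rule of \cite{AirPCA} suppresses noise. Bounds on the expected error, such as those in \cite{AirPCA}, do not reveal it: in the linearized recursion, integrable noise leaves the mean of the iterate unchanged. The growth of the power in Theorem \ref{th:ach} is unavoidable. By \eqref{eq:small} in Appendix B, every policy eventually has $s_n\le n^2\dist(W_{n+1},\mathcal M)$.

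\begin{rem}[Other Losses]
The proofs also apply to any $C^3$ loss in at least two variables, at a minimum $W^\star$ with positive definite Hessian $H$, provided that $\mu\lambda_{\max}(H)<1$. One takes $\pi(W)=W-W^\star$ in Appendix B, and uses in \eqref{eq:policy} the coordinate of $W_n-W^\star$ along a slowest eigenvector of $H$.
\end{rem}

\subsection{Latency at Finite Accuracy}

Theorem \ref{th:conv} fixes the spectrum and lets the error tend to zero. If the gaps are tiny compared with the target accuracy, a policy can also profit from random search. We now bound this effect for $d=1$, normalizing $\lambda_1=1$.

Fix $1\le k\le D-1$ and write the iterate as $w=(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{D-k-1}$. A run \emph{succeeds within $N$ rounds} if, for some $n\le N$, the iterate $w_n$ is within distance $\delta$ of $\pm u_1$ and $\|w_i\|\le2$ for all $i\le n$. Put $L=\log(1/\delta)$.

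\begin{theo}[Latency Lower Bounds]\label{th:lat}
Let $d=1$, $\lambda_1=1$ and $\lambda_{k+1}\ge1-\Delta$ with $0<\Delta\le1$. Let $\mu\le1/24$ and $\delta\le1/4$, and suppose that $y_0\neq0$ and $|x_0|\le\|y_0\|$. If some policy succeeds within $N$ rounds with probability at least $1/2$, then
\[
N\ \ge\ c\cdot\begin{cases}
L,&k=1,\\[2pt]
\min\{L^2,\ L/(\mu\Delta)\},&k=2,\\[2pt]
(\mu\Delta)^{-1}\log\big(1+\mu\Delta\,\delta^{2-k}\big),&k\ge3,
\end{cases}
\]
where $c>0$ depends only on $k$. A successful noise-free run needs $N\ge L/(16\mu\Delta)$.
\end{theo}
\begin{proof}See Appendix D.\end{proof}

The initial condition allows $w_0=u_2$, which is a saddle point when $\lambda_2<1$. As $\Delta\to0$, the three bounds become $cL$, $cL^2$ and $c\,\delta^{2-k}$, while the noise-free latency diverges. The next section shows that power control can exploit this difference.

\section{Distance-Adaptive Power Control}\label{sec:control}

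Policy \eqref{eq:policy} uses eigenvectors that the server does not know. We now construct a rule that needs none, for the following family of instances.

\begin{assumption}\label{as:2}
$d=1$, $\lambda_1=1$, $\lambda_2=\dots=\lambda_{k+1}=1-\Delta$, and $\lambda_j\le1-\gamma$ for $j>k+1$, where $\gamma\in(0,1]$. The server knows $k$, $\gamma$ and a number $\Delta_0\in(0,\Delta]$.
\end{assumption}

\subsection{Online Estimation of the Distance}
At high power the iterate quickly settles near the unit sphere of the $(x,y)$-space. Let $\theta\in[0,\pi/2]$ be the angle between $(x,y)$ and the $x$-axis. On this sphere the gradient has norm $\Delta\sin2\theta$, and one round lowers that norm by a fraction of about $2\mu\Delta\cos2\theta$. Two consecutive norms therefore determine $\theta$ approximately, without knowledge of $\Delta$. The server uses the statistic
\begin{equation}\label{eq:stat}
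\frac{\big\|(I-w_nw_n^T/\|w_n\|^2)\,\widehat g_n\big\|}{\|w_n\|\,(2-\|w_n\|^2)} .
\end{equation}

\subsection{Online Power Control}
For constants $c_1,C_1>0$, set
\[
\Lambda=\log\frac{D}{\mu\Delta_0\delta},\qquad \alpha=\frac{c_1}{\sqrt{D+L}},\qquad \epsilon_0=e^{-C_1\Lambda},\qquad m=2+\Big\lceil\frac{2\log(1/\epsilon_0)}{\mu\gamma}\Big\rceil .
\]

\noindent{\bf Algorithm 1.} Repeat the following block.
\begin{enumerate}
\item Run $m$ \emph{quiet} rounds with $s_n=\epsilon_0^3$. Let $g_1$ and $g_2$ be the values of \eqref{eq:stat} in the last two of them, in order.
\item If $g_1\le\epsilon_0^{1/3}$, set $\widehat\zeta=1$. Otherwise set $\widehat\zeta=\mu g_1^2/\big(\mu g_1^2+(g_1-g_2)_+\big)$.
\item If $\widehat\zeta\le\delta/8$, stop and output the current iterate. Otherwise run one \emph{loud} round with $s_n=\alpha\widehat\zeta$.
\end{enumerate}

\begin{theo}[Latency of Algorithm 1]\label{th:alg}
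There are constants $c_1,C_1,c,C>0$, depending only on $k$ and $\gamma$, with the following property. Let Assumption \ref{as:2} hold with $\mu\le1/24$, $\delta\le1/4$ and $\Delta\le c/\Lambda$. Let $w_0=(x_0,y_0,0)$ be a unit vector with $|x_0|\le\|y_0\|$. Then, with probability at least $9/10$, Algorithm 1 keeps $\|w_n\|\le2$ and stops within distance $\delta$ of $\pm u_1$ after at most
\[
C\,\mu^{-1}(D+L)\,L^2\,\Lambda\;\delta^{-(k-2)_+}
\]
rounds. Its peak power is polynomial in $D/(\mu\Delta_0\delta)$.
\end{theo}
\begin{proof}See Appendix E.\end{proof}

To compare Theorems \ref{th:lat} and \ref{th:alg}, fix $D$, $\mu$, $k$ and $\gamma$, and take $\Delta_0$ polynomially related to $\Delta$. For $k\le2$, channel noise reduces the latency from at least order $L/\Delta$ to $O(L^3\log(1/(\Delta\delta)))$. For $k\ge3$ and small $\Delta\le\delta^{k-2}$, the optimal latency is $\delta^{2-k}$ up to logarithmic factors in $1/(\Delta\delta)$. On this family, a latency polylogarithmic in both $1/\Delta$ and $1/\delta$ is therefore attainable for small gaps if and only if $k\le2$.

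\section{Concluding Remarks}\label{sec:end}

With isotropic noise and a small fixed step-size, power control can remove the smallest nonzero Hessian eigenvalue from the local rate of AirPCA, and it cannot remove the second. Several restrictions remain. The lower bounds concern the update \eqref{eq:update} and do not constrain a server that uses momentum or long steps. The constructions need a large power budget. The finite-accuracy results cover only $d=1$ and leave the dependence on $D$ open. Finally, sub-channel truncation and per-sub-channel power control make the noise anisotropic, and we do not know the optimal rate in that case.

\section{Appendix}

\subsection{Lemma 1 and Its Proof}

The case $k=1$ of the following lemma is close to \cite[Lemmas 3.5 and 3.7]{RS}.

\begin{lem}\label{lem:log}
We have $0<c_\star<\infty$. Let $Z\sim\mathcal N(0,I_k)$, $y\in\mathbb R^k$ and $s>0$, and put
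\[
u=\max\{\|y\|,s/2\},\qquad \xi=\log\big(\|y+sZ\|/u\big).
\]
Then $\E\xi^2\le C_k$, where $C_k$ depends only on $k$. Moreover, $\E\xi\ge-c_\star$ if $k=1$, and $\E\xi\ge0$ if $k\ge2$.
\end{lem}
\begin{proof}
Rotate so that $y=\|y\|e_1$. Clearly $e^\xi\le1+2\|Z\|$. For $t\le1/2$,
\[
\Pr(e^\xi\le t)\le\Pr\big(\big|\|y\|+sZ_1\big|\le tu\big)\le t .
\]
For the last inequality, bound the density on $[-tu,tu]$ by $1/(s\sqrt{2\pi})$ if $u=s/2$, and by $e^{-u^2/(8s^2)}/(s\sqrt{2\pi})$ if $u=\|y\|$. These tail bounds give $\E\xi^2\le C_k$. Taking $k=1$ and $y=1$ gives $c_\star<\infty$. Also $c_\star>0$, because
\[
\E\log|1+tZ_1|=\tfrac12\E\log|1-t^2Z_1^2|=-t^2/2+o(t^2)\qquad(t\to0).
\]

Since $\|y+sZ\|$ stochastically dominates $s|Z_1|$, and $\E\log|Z_1|=-0.635\ldots>-\log2$, we have $\E\log\|y+sZ\|\ge\log(s/2)$. For $k\ge2$, subharmonicity of $\log\|\cdot\|$ gives $\E\log\|y+sZ\|\ge\log\|y\|$. For $k=1$, the definition of $c_\star$ gives the same bound with $c_\star$ subtracted.
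\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}

\emph{Removing the rotations.} Let $W^\star=[I_d;0]$, and let $\mathcal S$ be the space of matrices $[B;T]$ whose top $d\times d$ block $B$ is symmetric. If the top block of $W$ has the polar decomposition $S=(SS^T)^{1/2}Q$, put
\[
\pi(W)=WQ^T-W^\star\in\mathcal S .
\]
Then $\|\pi(W)\|=\dist(W,\mathcal M)$. Where $S$ is invertible, $\pi$ is a smooth submersion and is invariant under right multiplication by orthogonal matrices. Its derivative at $W^\star$ is the orthogonal projection $\Pi$ onto $\mathcal S$.

Let $X_n=\pi(W_n)$, with polar factor $Q_n$. We have $\Phi(WQ)=\Phi(W)Q$ for orthogonal $Q$. Also $Z_nQ_n^T$ is standard Gaussian and independent of $\mathcal F_n$. Renaming it $Z_n$, we obtain, almost surely,
\begin{equation}\label{eq:slice}
X_{n+1}=\pi(Y_n+s_nZ_n),\qquad Y_n=\Phi(W^\star+X_n).
\end{equation}
Write $R=\operatorname{diag}(R_1,R_2)$ with $R_1$ of size $d$. For $X=[B;T]\in\mathcal S$, expansion gives
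\[
\nabla F(W^\star+X)=\big[\,4(R_1B+BR_1);\ 2(TR_1-R_2T)\,\big]+O(\|X\|^2).
\]
Thus the Hessian preserves $\mathcal S$. Its eigenvalues there are $4(\lambda_i+\lambda_{i'})$ for $i\le i'\le d$, and $2(\lambda_i-\lambda_j)$ for $i\le d<j$. They lie in $(0,8\lambda_1]$, and the two smallest are $h_1$ and $h_2$. The orthogonal complement of $\mathcal S$ is tangent to $\mathcal M$, so the Hessian vanishes on it. The map $f(X)=\pi(\Phi(W^\star+X))$ therefore has a symmetric derivative $A$ at $0$, with eigenvalues in $(0,1)$, of which the two largest are $a_1\ge a_2$.

\emph{The noise vanishes on $\{\rho<1\}$.} Given $\mathcal F_n$, the $(D,1)$ entry of $W_{n+1}$ is Gaussian with standard deviation $s_n$, and its modulus is at most $\|X_{n+1}\|$. Hence $\Pr(\|X_{n+1}\|\le s_n/n^2)\le n^{-2}$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:small}
s_n\le n^2\|X_{n+1}\|\quad\text{and}\quad\|Z_n\|\le n\qquad\text{for all large }n.
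\end{equation}
On the event $\{\rho<1\}$ it follows that $X_n\to0$, $Y_n\to W^\star$ and $s_nZ_n\to0$. Outside this event there is nothing to prove.

\emph{Part (a).} Fix $a\in\{a_1,a_2\}$. Let $E$ be the sum of the eigenspaces of $A$ with eigenvalue at least $a$. Let $E'$ be its orthogonal complement in $\mathcal S$, and let $P$ be the orthogonal projection of $\mathbb R^{D\times d}$ onto $E$. Note that $\dim E\ge2$ when $a=a_2$.

We use the strong stable manifold theorem \cite[Sec.~5]{HPS} in the following form. Let $f$ be a $C^1$ local diffeomorphism fixing $0$, whose derivative at $0$ preserves a splitting $E\oplus E'$. Suppose that its spectral radius on $E'$ is smaller than $1$ and smaller than the modulus of every eigenvalue on $E$. Then near $0$ there is a $C^1$ map $\varphi:E'\to E$, with $\varphi(0)=0$ and zero derivative at $0$, whose graph is mapped into itself by $f$.

Put $\psi(X)=PX-\varphi(X-PX)\in E$, and fix a small $\varepsilon>0$. The point $X-\psi(X)$ lies on the graph, so $\psi\circ f$ vanishes there. The derivative of $\psi\circ f$ at $0$ is $PA$. Integrating the derivative along the segment from $X-\psi(X)$ to $X$ gives
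\begin{equation}\label{eq:drift}
\|\psi(f(X))\|\ge(a-\varepsilon)\|\psi(X)\|\qquad\text{for all small }X.
\end{equation}

On a small closed ball about $W^\star$, the map $W\mapsto\psi(\pi(W))-P(W-W^\star)$ is $\varepsilon$-Lipschitz. Extend it by composing with the nearest-point projection onto the ball. This yields a map $\Psi:\mathbb R^{D\times d}\to E$ that equals $\psi\circ\pi$ near $W^\star$ and differs from $P(W-W^\star)$ by an $\varepsilon$-Lipschitz map everywhere.

Split $Z_n=Z_n'+Z_n''$ with $Z_n'=PZ_n$. On $E$, the map $z\mapsto\Psi(Y_n+s_nZ_n''+z)$ is the identity plus an $\varepsilon$-Lipschitz map. It therefore has a unique zero $-y_n$, which is determined by $\mathcal F_n$ and $Z''_n$. With $\bar u_n=\max\{\|y_n\|,s_n/2\}$, we get
\begin{align*}
\|\Psi(Y_n+s_nZ_n)\|&\ge(1-\varepsilon)\|y_n+s_nZ_n'\|,\\
\|\Psi(Y_n)\|&\le(1+\varepsilon)\|y_n\|+\varepsilon s_n\|Z_n''\|\le(1+\varepsilon+2\varepsilon\|Z_n\|)\,\bar u_n .
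\end{align*}
Define
\[
\xi_n=\log\frac{\|y_n+s_nZ'_n\|}{\bar u_n},\qquad \chi_n=\log\frac{1+\varepsilon+2\varepsilon\|Z_n\|}{1-\varepsilon}.
\]
On $\{\rho<1\}$, for all large $n$ we have $\Psi(Y_n)=\psi(f(X_n))$ and $\Psi(Y_n+s_nZ_n)=\psi(X_{n+1})$, and the latter is almost surely nonzero. Combining the two inequalities with \eqref{eq:drift} gives, for all large $n$,
\[
\log\|\psi(X_{n+1})\|\ge\log\|\psi(X_n)\|+\log(a-\varepsilon)+\xi_n-\chi_n .
\]

Set $c_a=0$ if $\dim E\ge2$, and $c_a=c_\star$ otherwise. By Lemma \ref{lem:log}, given $\mathcal F_n$ and $Z_n''$, the variable $\xi_n$ has mean at least $-c_a$ and a uniformly bounded second moment. The strong law for martingale differences gives $\liminf n^{-1}\sum_{i<n}\xi_i\ge-c_a$. The $\chi_n$ are i.i.d., and their mean tends to $0$ with $\varepsilon$. Finally, $\|\psi(X)\|\le2\|X\|$ near $0$. Letting $\varepsilon\to0$ along a sequence yields $\rho\ge ae^{-c_a}$ almost surely. The two choices of $a$ give $\rho\ge\rho^\star$.

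\emph{Part (b).} Take $E$ and $P$ as above with $a=a_1$, and let $a'<a_1$ be the largest eigenvalue of $A$ on $E'$. Fix $b\in(0,a_1)$ and $\varepsilon>0$ with $a_1-2\varepsilon>\max\{b,a'+2\varepsilon\}$. Choose $r>0$ so that, for $\|X\|,\|V\|\le r$, the derivative of $X\mapsto\pi(\Phi(W^\star+X)+V)$ is within $\varepsilon$ of $A$ in operator norm.

Fix $n_0\ge1$ and a noise sequence with $\|s_nZ_n\|\le r$ for all $n\ge n_0$. Call a value of $X_{n_0}$ \emph{good} if the resulting solution of \eqref{eq:slice} satisfies $\|X_n\|\le rb^{n-n_0}$ for all $n\ge n_0$. Suppose that two good values differ by a nonzero element of $E$. By induction, the difference $J_n$ of the two solutions satisfies
\[
\|J_n-PJ_n\|\le\|PJ_n\|,\qquad \|PJ_{n+1}\|\ge(a_1-2\varepsilon)\|PJ_n\| .
\]
This contradicts $\|J_n\|\le2rb^{n-n_0}$. Hence the good set meets each translate of $E$ at most once, and it is Lebesgue null by Fubini's theorem.

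The variable $X_{n_0}$ has a density. Since the policy is open-loop, $X_{n_0}$ is independent of $(s_nZ_n)_{n\ge n_0}$. So the probability that the noise bound holds and $X_{n_0}$ is good is zero. On $\{\rho<b\}$ both happen for some $n_0$. Therefore $\Pr(\rho<b)=0$ for every $b<a_1$. \qed

\subsection{Proof of Theorem \ref{th:ach}}

We keep the notation of \eqref{eq:slice}. Let $x_n$ be the $(d+1,d)$ entry of $X_n$, which is the coordinate along an eigenvector of $A$ with eigenvalue $a_1$. Let $X_n^\perp$ be the rest of $X_n$. On that part, $A$ has norm $a_2$.

We have $u_{d+1}^TW_nW_n^Tu_d=x_n+O(\|X_n\|^2)$. The expansion $\pi(W)=\Pi(W-W^\star)+O(\|W-W^\star\|^2)$ holds globally, because $\|\pi(W)\|\le\|W-W^\star\|$. Hence, for $\|X_n\|\le1$ and $r\le1$,
\[
X_{n+1}=AX_n+t|x_n|\,\Pi Z_n+J_n,\qquad \|J_n\|\le C(\|X_n\|^2+rb^n)(1+\|Z_n\|^2).
\]
In this proof, $C$ and $C'$ denote constants independent of $r$ and $n$.

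Fix $\rho^\star<b_1<b_2<b$. Since $e^{-c_\star}a_1<b_1$, there is $t>0$ with $\E\log|a_1+tZ|<\log b_1$. Differentiating at $p=0$ shows that $\E|a_1+tZ|^p<b_1^p$ for some $p\in(0,1)$. Choose $\omega\in(0,1]$ with
\[
\E|a_1+tZ|^p+\omega t^p\,\E\|Z_n\|^p\le b_1^p,
\]
and put $V_n=|x_n|^p+\omega\|X_n^\perp\|^p$. Then $V_n\ge\omega\|X_n\|^p$. Subadditivity of the $p$th power and $a_2<b_1$ give
\[
\E[V_{n+1}\mid\mathcal F_n]\le b_1^pV_n+C\|X_n\|^{2p}+C(rb^n)^p\le b_2^pV_n+C(rb^n)^p
\]
whenever $\|X_n\|\le r_1$, for a small $r_1$ independent of $r$.

Let $\tau$ be the first $n$ with $\|X_n\|>r_1$, and let $v_n=\E[V_n\mathbf 1_{\{\tau\ge n\}}]$. Then $v_0\le2r^p$ and $v_{n+1}\le b_2^pv_n+C(rb^n)^p$, so $v_n\le C'(rb^n)^p$. Consequently
\[
\Pr(\tau<\infty)\le\sum_{n\ge0}\frac{v_n}{\omega r_1^p}\le\varepsilon
\]
for small $r$. Moreover, $\sum_{n\ge1}n^{-2}b^{-np}V_n\mathbf 1_{\{\tau\ge n\}}$ has finite mean and so is almost surely finite. This gives $\rho\le b$ on $\{\tau=\infty\}$. The power bound follows from $s_n\ge rb^n$. \qed

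\subsection{Proof of Theorem \ref{th:lat}}

Constants here depend only on $k$. For $d=1$,
\begin{equation}\label{eq:mult}
\Phi(w)_j=m_j(w)\,w_j,\qquad m_j(w)=1+2\mu\big[(2-\|w\|^2)\lambda_j-w^TRw\big].
\end{equation}
Let $v=(x,y)$, and let $\theta$ be its angle to the $x$-axis. Thus $\cot\theta=|x|/\|y\|$ and $\zeta:=\sin\theta=\|y\|/\|v\|$.

If $\|w\|\le2$, then $m_j\ge1/2$ for all $j$, and $|m_1-m_j|\le4\mu\Delta$ for $j\le k+1$. Hence
\begin{equation}\label{eq:cot}
\cot\theta(\Phi(w))\le e^{\eta}\cot\theta(w),\qquad \eta=8\mu\Delta .
\end{equation}
Initially $\cot\theta\le1$, and success requires $\cot\theta\ge1/(2\delta)\ge e^{L/2}$. This proves the noise-free bound. From now on, we freeze the process when it succeeds or leaves the ball $\|w\|\le2$.

\emph{The cases $k\le2$.} Let $\ell=(\log\cot\theta)_+$. Consider the point $(x,y)$ after the map $\Phi$ and before the noise, and let $\bar\ell$ be its value of $\ell$. By \eqref{eq:cot}, $\bar\ell\le\ell_n+\eta$. Let $(Z_x,Z_y)$ be the corresponding components of the noise. Apply Lemma \ref{lem:log} to $y+sZ_y$, with $u$ and $\xi$ as defined there. Since $|x|/u\le e^{\bar\ell}$ and $s/u\le2$,
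\[
\frac{|x+sZ_x|}{\|y+sZ_y\|}\le(e^{\bar\ell}+2|Z_x|)\,e^{-\xi}.
\]
Thus $\ell_{n+1}\le|\bar\ell+V-\xi|$, where $V=\log(1+2|Z_x|e^{-\bar\ell})$.

For $k=1$ this gives $\E\ell_{n+1}\le\E\ell_n+C$. Success with probability $1/2$ forces $\E\ell_N\ge L/4$, so $N\ge cL$.

For $k=2$ we have $\E\xi\ge0$ and $\bar\ell\,\E V\le2\bar\ell e^{-\bar\ell}\le1$. Expanding the square gives $\E[\ell_{n+1}^2\mid\mathcal F_n]\le(\ell_n+\eta)^2+C$. By Minkowski's inequality and induction,
\[
(\E\ell_N^2)^{1/2}\le\eta N+\sqrt{CN}.
\]
Success with probability $1/2$ forces $\E\ell_N^2\ge L^2/8$, and the bound follows.

\emph{The case $k\ge3$.} Define
\[
G(\theta)=\int_\theta^{\pi/2}(\sin\phi)^{1-k}\int_\phi^{\pi/2}(\sin t)^{k-1}\,dt\,d\phi\ \ge0 .
\]
Then $c\zeta^{2-k}\le1+G\le C\zeta^{2-k}$ and $|G'|\le C\zeta^{1-k}$. As a function of $\log\cot\theta$, the function $G$ is increasing, with derivative $|G'|\sin\theta\cos\theta\le C(1+G)$. By \eqref{eq:cot}, the map $\Phi$ multiplies $1+G$ by at most $e^{C\eta}$.

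Now regard $G$ as a function of $v\in\mathbb R^{k+1}$. It is smooth off the axis $y=0$, since its formula is symmetric about $\theta=\pi/2$. Its Laplacian is
\[
\|v\|^{-2}(\sin\theta)^{1-k}\big((\sin\theta)^{k-1}G'\big)'=\|v\|^{-2}.
\]
Hence $G-\log\|v\|/(k-1)$ is harmonic off the axis. It tends to $+\infty$ on the axis, so it is superharmonic on $\mathbb R^{k+1}$. For $s\le\|v\|$ and $Z\sim\mathcal N(0,I_{k+1})$, this gives
\[
\E G(v+sZ)\le G(v)+\frac{\E\log(1+\|Z\|)}{k-1}\le G(v)+C .
\]
For $s>\|v\|$, independence of $Z_x$ and $Z_y$ gives
\[
\E G(v+sZ)\le C\big(1+\E|x+sZ_x|^{k-2}\;\E\|y+sZ_y\|^{2-k}\big)\le C' .
\]
Thus $\Gamma_n=\E[1+G(v_n)]$ satisfies $\Gamma_0\le C$ and $\Gamma_{n+1}\le e^{C\eta}\Gamma_n+C$. For $N\ge1$ it follows that $\Gamma_N\le C(e^{2C\eta N}-1)/\eta$. Success with probability $1/2$ forces $\Gamma_N\ge c\delta^{2-k}$. We solve for $N$ and use $\log(1+ct)\ge c\log(1+t)$, valid for $0\le c\le1$ and $t\ge0$. \qed

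\subsection{Proof of Theorem \ref{th:alg}}

We use $v$, $\theta$, $\zeta$ and $m_j$ from Appendix D. Constants depend only on $k$ and $\gamma$. We choose small constants $c_0$, $c_2$ and $c_1$ in that order, then a large $C_1$, and last the small constant in the hypothesis $\Delta\le c/\Lambda$. For large $C_1$, the number $\epsilon_0$ is smaller than any prescribed power of $\mu\Delta_0\delta/D$, and $m\epsilon_0\le1$.

We first analyze a truncated process. In it, $Z_n$ is replaced by $0$ if $\|Z_n\|>1/\epsilon_0$ in a quiet round, or if $\|Z_n\|>c_2/\alpha$ in a loud round. A quiet perturbation then has norm at most $\epsilon_0^2$, and a loud one has norm at most $c_2\widehat\zeta\le c_2$.

\emph{Step 1: Quiet rounds.} Put $\beta=\|w\|^2-1$, $e(w)=|\beta|+\|z\|$ and $\omega=w^T(I-R)w$. Direct calculation gives
\begin{gather*}
\Phi(w)=w+2\mu H,\qquad H=-(1-\beta)(I-R)w+(\omega-2\beta)w,\\
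\|\Phi(w)\|^2-1=(1-8\mu\,w^TRw)\,\beta+4\mu^2\|H\|^2 .
\end{gather*}
Suppose that $e(w)\le c_0$ and $\Delta\le c_0$. Then $w^TRw=1+O(c_0)$ and $\|H\|\le C(e(w)+\Delta\zeta)$. By \eqref{eq:mult}, $0\le m_j\le1-\mu\gamma$ for $j>k+1$. For small $c_0$ we obtain
\[
e(\Phi(w))\le(1-\mu\gamma/2)\,e(w)+C\mu^2\Delta^2\zeta^2 .
\]
A quiet perturbation adds at most $C\epsilon_0^2$ to $e$, so quiet rounds preserve $e\le c_0$.

The map $\Phi$ multiplies $\tan\theta$ by
\[
\kappa=\frac{m_2}{m_1}=1-\frac{2\mu(1-\beta)\Delta}{1+2\mu(\omega-2\beta)}\in[1-C\mu\Delta,\ 1],
\]
and so it multiplies $\zeta$ by a factor in $[\kappa,1]$. The hypothesis $\Delta\le c/\Lambda$ makes $\mu\Delta m$ as small as we like. Hence:
\begin{quote}
$(\ast)$ Between any two points of a block before its loud perturbation, $\zeta$ is multiplied by a factor in $[0.9,1]$, up to an additive error $C\epsilon_0$.
\end{quote}
Let $\zeta_j$ be the value of $\zeta$ at the start of block $j$, and suppose that $e\le c_0$ there. By the choice of $m$, from the end of the $(m-2)$th quiet round until the loud perturbation,
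\begin{equation}\label{eq:relax}
\|z\|\le C\epsilon_0,\qquad e\le C(\Delta^2\zeta_j^2+\epsilon_0).
\end{equation}
The loud perturbation adds at most $Cc_2$ to $e$. For small $c_2$, the next block therefore also starts with $e\le c_0$. Since $e(w_0)=0$, we have $e\le c_0$ and $\|w_n\|\le2$ throughout.

\emph{Step 2: The estimate.} Let $\theta$, $\zeta$ and $\kappa$ refer to the iterate at which $g_1$ is measured. We claim that
\begin{equation}\label{eq:est}
\zeta\ge\delta/100\quad\Longrightarrow\quad\zeta/3\le\widehat\zeta\le4\zeta .
\end{equation}
Without noise, \eqref{eq:stat} equals $2\|(I-\hat w\hat w^T)R\hat w\|$ with $\hat w=w/\|w\|$, and this is $\Delta\sin2\theta+O(\|z\|)$. The noise in $\widehat g_n$ has norm at most $\epsilon_0^2/\mu\le\epsilon_0$. By \eqref{eq:relax},
\[
g_1=\Delta\sin2\theta+O(\epsilon_0),\qquad g_2=\frac{\kappa\,\Delta\sin2\theta}{\cos^2\theta+\kappa^2\sin^2\theta}+O(\epsilon_0),
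\]
and $1-\kappa=2\mu\Delta(1+O(\Delta))$. Subtracting,
\begin{align*}
g_1-g_2&=\Delta\sin2\theta\,\frac{(1-\kappa)(\cos^2\theta-\kappa\sin^2\theta)}{\cos^2\theta+\kappa^2\sin^2\theta}+O(\epsilon_0)\\
&=2\mu\Delta^2\sin2\theta\,\big(\cos2\theta+O(\Delta)\big)+O(\epsilon_0).
\end{align*}
Suppose first that $g_1>\epsilon_0^{1/3}$. Dividing by $\mu g_1^2$ and using $\epsilon_0^{1/3}\le\mu\Delta$ gives
\[
\widehat\zeta=\frac{\sin2\theta}{\sin2\theta+2\big(\cos2\theta+O(\Delta)\big)_+}.
\]
For $\theta\le\pi/3$, the numerator lies in $[\zeta,2\zeta]$ and the denominator in $[1/2,3]$. For $\theta>\pi/3$, we get $\widehat\zeta=1$. Both cases satisfy \eqref{eq:est}.

Suppose next that $g_1\le\epsilon_0^{1/3}$ and $\zeta\ge\delta/100$. Then $\theta>\pi/3$, since otherwise $\Delta\sin2\theta\ge\Delta\delta/100>2\epsilon_0^{1/3}$. So the value $\widehat\zeta=1$ again satisfies \eqref{eq:est}.

\emph{Step 3: Correctness.} We show by induction that $\zeta_j\ge\delta/80$ in every block. This holds for the first block. If it holds for block $j$, then $(\ast)$ gives $\zeta\ge\delta/100$, so \eqref{eq:est} applies.

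If the block stops, then $\zeta\le3\delta/8$. By $(\ast)$, $\zeta_j\le\delta/2$ and the output has $\sin\theta\le0.4\delta$. By \eqref{eq:relax}, its distance to $\pm u_1$ is at most $0.4\sqrt2\,\delta+Ce\le\delta$.

If the block does not stop, then $\zeta>\delta/32$. Let $\bar v$ be the value of $v$ just before the loud perturbation, and let $\bar\zeta$ be its value of $\zeta$. By $(\ast)$, $0.89\zeta\le\bar\zeta\le1.01\zeta$, so
\begin{equation}\label{eq:kick}
\bar\zeta/4\le\widehat\zeta\le5\bar\zeta .
\end{equation}
The perturbation has norm at most $5c_2\bar\zeta$. Hence $\zeta_{j+1}\ge\bar\zeta/2\ge\delta/80$.

\emph{Step 4: The number of blocks.} Let $q=(k-2)_++1/L$ and $U(v)=\zeta^{-q}\ge1$. Note that $L>1$. The Laplacian of $U$ in $\mathbb R^{k+1}$ is
\[
\frac{q(q-k+2)\zeta^{-q-2}+q(k-1-q)\zeta^{-q}}{\|v\|^2}\ \ge\ \frac{q\,\zeta^{-q-2}}{L\|v\|^2}.
\]
For $k\ge2$ the inequality holds because $q-k+2=1/L$ and $k-1-q\ge0$. For $k=1$ the numerator on the left is at least $q\zeta^{-q-2}$. For $1/2\le\|v\|\le2$, the fourth derivatives of $U=\exp(q\log(\|v\|/\|y\|))$ are bounded by $Cq\zeta^{-q-4}$.

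The truncated loud noise is rotation invariant, so its odd moments vanish. For small $c_1$ we have $(c_2/\alpha)^2\ge6D$, so each coordinate has variance at least $1-(D+2)/(6D)\ge1/2$. The fourth moment of its $v$-component is at most $C$. Taylor's formula and \eqref{eq:kick} show that, conditionally on the past, the loud perturbation raises $U$ in expectation by at least
\[
q\,U(\bar v)\Big(\frac{c\alpha^2}{L}-C\alpha^4\Big)\ \ge\ \frac{c'\alpha^2}{L^2}\,U(\bar v).
\]
Here we used $\alpha^2\le c_1^2/L$ and $q\ge1/L$.

Let $U_j=\zeta_j^{-q}$, and keep this sequence constant once the algorithm has stopped. By $(\ast)$, $U(\bar v)\ge(1-C\epsilon_0/\delta)U_j$. For large $C_1$, the term $\epsilon_0/\delta$ is an arbitrarily small fraction of $\alpha^2/L^2$. Therefore
\[
\E[U_{j+1}-U_j]\ge\frac{c'\alpha^2}{2L^2}\,\Pr(\text{block $j$ has a loud round}).
\]
By Step 3, $U_j\le(80/\delta)^q\le C\delta^{-(k-2)_+}$. Summing over $j$ bounds the expected number of loud rounds. By Markov's inequality, with probability at least $0.95$ the truncated process stops within
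\[
J=C\alpha^{-2}L^2\delta^{-(k-2)_+}
\]
blocks. This $C$ does not depend on $c_1$ or $C_1$.

\emph{Step 5: Removing the truncation.} Apply Gaussian concentration to the loud rounds and Markov's inequality to the quiet rounds. The probability that any truncation occurs in the first $J$ blocks is at most
\[
J\exp\big(-c_2^2/(8\alpha^2)\big)+JmD\epsilon_0^2 .
\]
Since $\alpha^{-2}\ge L/c_1^2$, the first term is below $0.025$ for small $c_1$. The second is then below $0.025$ for large $C_1$. Hence, with probability at least $9/10$, Algorithm 1 stops correctly within $J(m+1)$ rounds, which is the stated bound. Finally, $s_n\ge\min\{\epsilon_0^3,\alpha\delta/8\}=\epsilon_0^3$ in every round, which gives the bound on the peak power. \qed

\begin{thebibliography}{99}
\bibitem{AirPCA} Z.~Zhang, G.~Zhu, R.~Wang, V.~K.~N.~Lau, and K.~Huang, ``Turning channel noise into an accelerator for over-the-air principal component analysis,'' arXiv:2104.10095, 2021.
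\bibitem{Yang} B.~Yang, ``Projection approximation subspace tracking,'' \emph{IEEE Trans. Signal Process.}, vol.~43, no.~1, pp.~95--107, 1995.
\bibitem{Ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan, ``Escaping from saddle points: Online stochastic gradient for tensor decomposition,'' in \emph{Proc. COLT}, 2015.
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade, and M.~I.~Jordan, ``How to escape saddle points efficiently,'' in \emph{Proc. ICML}, 2017.
\bibitem{HP} M.~Hardt and E.~Price, ``The noisy power method: A meta algorithm with applications,'' in \emph{Proc. NIPS}, 2014.
\bibitem{AEM} P.~Agui\'e, M.~Even, and L.~Massouli\'e, ``Improved analysis of the accelerated noisy power method with applications to decentralized PCA,'' arXiv:2602.03682, 2026.
\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' arXiv:1804.01221, 2018.
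\bibitem{GXZ} X.~Gao, Z.~Q.~Xu, and X.~Y.~Zhou, ``State-dependent temperature control for Langevin diffusions,'' \emph{SIAM J. Control Optim.}, vol.~60, 2022.
\bibitem{ERY} B.~Engquist, K.~Ren, and Y.~Yang, ``An algebraically converging stochastic gradient descent algorithm for global optimization,'' arXiv:2204.05923, 2022.
\bibitem{Khas} R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd~ed. Springer, 2012.
\bibitem{ACW} L.~Arnold, H.~Crauel, and V.~Wihstutz, ``Stabilization of linear systems by noise,'' \emph{SIAM J. Control Optim.}, vol.~21, no.~3, pp.~451--461, 1983.
\bibitem{RS} G.~Ranade and A.~Sahai, ``Control capacity,'' arXiv:1701.04187, 2017.
\bibitem{AP} J.~M.~Altschuler and P.~A.~Parrilo, ``Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule,'' arXiv:2412.05790, 2024.
\bibitem{MP} P.~M\"orters and Y.~Peres, \emph{Brownian Motion}. Cambridge Univ. Press, 2010.
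\bibitem{HPS} M.~W.~Hirsch, C.~C.~Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics, vol.~583. Springer, 1977.
\end{thebibliography}

\end{document}
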